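# Dynamic parameterized quantum circuits: a short proof of the variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Hinsche, Najafi, Sharma, Sweke and Zoufal showed that a local loss function of a random dynamic circuit does not concentrate, at any depth, if every output qubit is close to a feedforward operation. We prove their theorem by one induction over the operations of the circuit, keeping a single number per qubit. The argument:

1. Recovers their constants, for the same architectures and gate ensembles.
2. Treats noiseless and noisy circuits together.
3. Replaces their case analysis of intersecting paths by the inequality $x\ge x^2$ on $[0,1]$.

## I. Introduction

Variational quantum algorithms tune a parameterized circuit so as to minimize a loss $L=\operatorname{Tr}\rho(\boldsymbol\theta)H$. For deep, randomly initialized unitary circuits, the variance of $L$ is typically exponentially small in the number of qubits, which is known as a barren plateau. Deshpande et al. [1] proved that mid-circuit measurements with feedforward prevent this concentration.

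Their proof maps the circuit to a random walk on bitstrings and bounds the probability that a 1 survives along a path from a feedforward operation to an output. A $k$-local observable needs $k$ such paths, and the survival events are dependent. They handle this by examining six ways in which two paths can meet at a gate, once without noise and once with it. In this work we use an induction hypothesis that makes this analysis unnecessary.

### A. Structure of this work

Section I B summarizes the result. Section II describes the circuits and discusses earlier proofs. Section III gives the formal statements, and Section IV concludes. The complete proof is in Appendices A and B, and relies on no result from Ref. [1] or the other references.

### B. Our results and contributions

**Theorem 1** (Variance bound of Ref. [1], informal). *If every output of a locally scrambling dynamic circuit lies within $f$ gates of a feedforward operation, then a normalized $k$-local loss has variance at least $e^{-O(k(f+1))}$. The bound is independent of the depth and the number of qubits, and it persists under gate noise.*

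Our contribution is the proof. We attach a weight to each qubit and update the weights by three scalar rules. We then show that, at all times, the mean square of each Pauli expectation value is at least the product of the weights on its support. The theorem follows by estimating the weights one qubit at a time.

## II. Dynamic parameterized quantum circuits

### A. The circuit ensemble

For a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$, we write $\operatorname{supp}P$ for its support and $|P|$ for the size of the support. A *scrambling gate* is a single-qubit gate drawn from a unitary 2-design. The following definitions spell out the model analyzed in Ref. [1].

**Definition 1** (Locally scrambling dynamic circuit). Each of $n$ qubits starts in $|0\rangle$ and receives a scrambling gate. Operations are then applied one after another, on any fixed architecture. An operation is a one- or two-qubit unitary gate, a single-qubit noise channel, or the feedforward channel

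$$
\mathcal F(\sigma)=\langle0|\sigma|0\rangle\,|0\rangle\langle0|+\langle1|\sigma|1\rangle\,U_1|1\rangle\langle1|U_1^\dagger ,
\qquad |\langle0|U_1|1\rangle|^2=\sin^2\varphi ,
$$

where $U_1$ is unitary. Every operation ends with a fresh scrambling gate on each of its qubits, and we regard these gates as part of the operation. All gates and channels are drawn independently.

**Definition 2** (Transfer matrix). Let $\Phi$ be an operation on a set $J$ of qubits. For $C\subseteq J$, let $\tau_C$ be the product operator on two copies of $J$ that equals $\mathrm{SWAP}/2$ at each site of $C$ and $(I\otimes I)/4$ at the other sites. We say that $\Phi$ has transfer matrix $T$ if

$$
\mathbb E\,\Phi^{\otimes2}(\tau_C)=\sum_{D\subseteq J}T_{D,C}\,\tau_D\qquad\text{for all }C\subseteq J. \tag{1}
$$

As in Refs. [1, 2], the gate parameters $\alpha,\beta$ and the noise parameters $\gamma,\delta$ are defined by

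$$
T_{\rm gate}=\begin{pmatrix}1&\frac{4\alpha}5&\frac{4\alpha}5&0\\0&1-\alpha-\beta&\beta&0\\0&\beta&1-\alpha-\beta&0\\0&\frac\alpha5&\frac\alpha5&1\end{pmatrix},
\qquad
T_{\rm noise}=\begin{pmatrix}1-\delta&\gamma\\ \delta&1-\gamma\end{pmatrix}. \tag{2}
$$

The indices are ordered $\emptyset,\{i\},\{j\},\{i,j\}$ and $\emptyset,\{j\}$, respectively. Haar-random two-qubit gates have $\alpha=1$ and $\beta=0$. A single-qubit unitary fixes both $\tau_\emptyset$ and $\tau_{\{j\}}$, so its transfer matrix is $T_{\rm noise}$ with $\gamma=\delta=0$.

**Definition 3** (Feedforward distance). A path runs forward in time along the wires and may leave a two-qubit gate by either output. Its length is the number of two-qubit gates it passes through. Let $f_j$ be the least length of a path that starts at a feedforward operation or an input and ends at output $j$. The worst-case feedforward distance is $f=\max_jf_j$.

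### B. Relation to existing proofs

The only earlier proof of the full theorem that we know is that of Ref. [1], which builds on work of Napp [3]. Several related bounds have been proved in the Pauli basis, and we borrow their basic method: expand in Pauli strings, note that cross terms vanish, and discard nonnegative terms.

Zhang, Liu and Zhang [4] apply this method along families of paths in unitary circuits. Mele et al. [5] obtain a variance bound by keeping only the identity component produced by nonunital noise, which is also how we treat feedforward. They also peel off one layer at a time to prove upper bounds. Closest in setting is the work of Zapusek, Rojkov and Reiter [6], who fix Clifford gates that steer a Pauli string onto a reset qubit. Their bound assumes two-qubit 2-designs on a lattice and unital noise, and its constants involve the order of the Clifford group. Chen et al. [7] and Shirgure, Kökcü and Niu [8] use Pauli paths to analyze an inserted layer of nonunitary gadgets.

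Neither of our two lemmas is new in substance. Lemma 4 is the usual orthogonality property of locally scrambling circuits [5, 9]. Lemma 5 evaluates a few entries of what Crognaletti, Grossi and Bassi [10] call the locality transfer matrix, using the standard Pauli expansion of SWAP. The ingredient we have not seen elsewhere is the product hypothesis of Proposition 3.

## III. Absence of barren plateaus

### A. The variance bound

We assume that the circuit of Definition 1 has the following properties:

1. Every two-qubit gate has transfer matrix $T_{\rm gate}$, with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.
2. The noise consists of one channel on each output of each two-qubit gate, with transfer matrix $T_{\rm noise}$ and $0\le\delta\le\gamma\le\frac12$. Noiseless circuits are the case $\gamma=\delta=0$.

Define

$$
s=\frac{\sin^2\varphi}{3},\qquad \lambda=\frac\alpha5(1-\gamma-\delta)+\delta .
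$$

Then $0\le s\le\frac13$ and $0\le\lambda\le1-\gamma$.

**Theorem 2** (Formal version of Theorem 1). *Let $H=\sum_Pc_PP$ be a $k$-local Hamiltonian, let $\rho$ be the output state, and let $L=\operatorname{Tr}\rho H$. Then*

$$
\operatorname{Var}L\;\ge\;\sum_{P\ne I}c_P^2\prod_{j\in\operatorname{supp}P}s\lambda^{f_j}
\;\ge\;\sum_{P\ne I}c_P^2\,s^{|P|}\lambda^{kf}
\;\ge\;s^k\lambda^{kf}\sum_{P\ne I}c_P^2 . \tag{3}
$$

The last two bounds are those of Ref. [1]. Its Theorem 3.A is the noiseless case, where $\lambda=\alpha/5$, and its Theorem 3.B is the noisy case.

### B. One weight per qubit

Give each qubit $j$ the initial weight $w_j=\frac13$. When an operation is applied, update the weights of its qubits as follows.

| Operation | New weight |
|---|---|
| Feedforward on $j$ | $w_j'=s$ |
| Noise on $j$ | $w_j'=\delta+(1-\gamma-\delta)\,w_j$ |
| Gate on $i,j$ | $w_i'=w_j'=\frac\alpha5\max(w_i,w_j)$ |

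Single-qubit unitaries fall under the second rule with $\gamma=\delta=0$, so they change nothing. All weights stay in $[0,1]$. For a Pauli string, put $w(P)=\prod_{j\in\operatorname{supp}P}w_j$, with $w(I)=1$.

**Proposition 3** (Product bound). *At every stage of the circuit, the current state $\rho$ and the current weights satisfy*

$$
\mathbb E\big[(\operatorname{Tr}\rho P)^2\big]\ge w(P)\qquad\text{for every Pauli string }P. \tag{4}
$$

*This holds for any placement of the noise channels.*

The idea is to pull $P$ back through the most recent operation. A feedforward operation removes its qubit from the support, at a cost $s$. A gate moves the part of the support that it touches onto its input of larger weight, at a cost $\alpha/5$. If both outputs lie in the support, this cost is paid once while Eq. (4) allows it to be paid twice. This is why meeting paths need no separate treatment.

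### C. Caveats and scope

1. **Normalization.** Reference [1] writes the last sum in Eq. (3) as $\|H\|_{HS}^2$. This must be read as $2^{-n}\operatorname{Tr}H^2$ for traceless $H$, which is what its proof gives. With the unnormalized trace, the bound fails for $H=Z_1$ and large $n$.

2. **Location of the noise.** Property 2 is the placement used in the proof in Ref. [1], although the wording there also suggests noise at other locations. Such noise must be counted in the distance: a reset followed by depolarizing noise has $f=0$, yet $H=Z$ has variance $(1-\gamma)/3<s$. Our proof covers this case too. Each extra channel multiplies a weight by at least $1-\gamma\ge\lambda$, so Eq. (3) holds if each extra channel on a path adds one to its length.

3. **Probabilistic feedforward.** Theorem 2, like the proof in Ref. [1], concerns the deterministic channel $\mathcal F$. Applying $\mathcal F$ only with probability $\sin^2(\theta/2)$ scales the Bloch vector in the proof of Lemma 5(a) by that factor. The theorem then holds with $s\,\mathbb E\sin^4(\theta/2)$ in place of $s$.

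4. **Trainability.** A large loss variance does not imply that training succeeds [1], and many individual parameters can still have vanishing gradients [8].

## IV. Outlook and conclusions

The variance bound for dynamic circuits follows from a product inequality that every operation preserves. The induction looks at one operation at a time, so the parameters in Proposition 3 may vary across the circuit. The weights can be computed in a single pass and can improve on Eq. (3). For example, a weight is at least $\delta$ after any noise channel, however distant the nearest feedforward operation is, in agreement with Ref. [5]. It would be interesting to find an equally simple invariant for the variance of an individual gradient component.

## Appendix A: Second moments in the Pauli basis

All our averages involve only the first two moments of each scrambling gate, so we may take these gates to be Haar random. Such a gate rotates the Bloch sphere uniformly. Hence, if a qubit has a Bloch vector of length $r$, each of its three components has mean square $r^2/3$ after scrambling.

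**Lemma 4** (Cross terms vanish). *Let $\rho$ be the state at any stage of the circuit. Then $\mathbb E\operatorname{Tr}\rho P=0$ for $P\neq I$. Moreover, any observable $O=\sum_Po_PP$, possibly random but independent of $\rho$, satisfies*

$$
\mathbb E\big[(\operatorname{Tr}\rho O)^2\big]=\sum_P\mathbb E[o_P^2]\;\mathbb E\big[(\operatorname{Tr}\rho P)^2\big].
$$

*Proof.* The most recent gate on each qubit is an independent Haar-random gate. Therefore $\rho$ and $W\rho W$ have the same distribution for every Pauli string $W$. Given $P\ne Q$, choose $W$ that anticommutes with $PQ$, and hence with exactly one of $P$ and $Q$. Replacing $\rho$ by $W\rho W$ reverses the sign of $(\operatorname{Tr}\rho P)(\operatorname{Tr}\rho Q)$, so this product has mean zero. Taking $Q=I$ gives the first claim, and expanding the square gives the second. ∎

For an operation $\Phi$ on $J$ and a Pauli string $R$ on $J$, write

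$$
\Phi^\dagger(R)=\sum_Qa_QQ,\qquad a_Q=2^{-|J|}\operatorname{Tr}[R\,\Phi(Q)],\qquad K_Q=\mathbb E[a_Q^2]\ge0 .
$$

**Lemma 5** (Local coefficients). *Let $R\ne I$.*

*(a) For a feedforward operation, $K_I=s$.*

*(b) For a noise channel, $K_I=\delta$ and $\sum_{Q\ne I}K_Q=1-\gamma-\delta$.*

*(c) For a two-qubit gate and either qubit $i\in J$, we have $\sum_{\operatorname{supp}Q=\{i\}}K_Q\ge\alpha/5$.*

*Proof.* For (a), $a_I$ is a Bloch component of $\Phi(I/2)$. Before scrambling, this state is the equal mixture of $|0\rangle$ and $U_1|1\rangle$. Its purity is $(1+\sin^2\varphi)/2$, so its Bloch vector has squared length $\sin^2\varphi$. Thus $K_I=s$.

For the other parts, $\mathrm{SWAP}=\frac12\sum_{Q\in\{I,X,Y,Z\}}Q\otimes Q$ gives $\tau_C=4^{-|J|}\sum_{\operatorname{supp}Q\subseteq C}Q\otimes Q$. Multiplying Eq. (1) by $R\otimes R$ and taking the trace therefore yields

$$
\sum_{\operatorname{supp}Q\subseteq C}K_Q=\sum_{D\supseteq\operatorname{supp}R}T_{D,C}.
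$$

We read the right side from Eq. (2). For noise, it is $\delta$ when $C=\emptyset$ and $1-\gamma$ when $C=J$. For a gate, it is $0$ when $C=\emptyset$, and it is at least $T_{J,\{i\}}=\alpha/5$ when $C=\{i\}$, because all entries are nonnegative. Subtracting gives (b) and (c). ∎

## Appendix B: Proof of the variance bound

*Proof of Proposition 3.* Initially the qubits are independent scrambled pure states, so both sides of Eq. (4) equal $3^{-|P|}$.

Suppose Eq. (4) holds for $\rho$ and $w$. Let the next operation $\Phi$ act on $J$ and produce the weights $w'$. Split $P=R\otimes P_0$, with $R$ on $J$ and $P_0$ on the remaining qubits. Since $\Phi$ is independent of $\rho$, Lemma 4 applies to $O=\Phi^\dagger(R)\otimes P_0$ and gives

$$
\mathbb E\big[(\operatorname{Tr}\Phi(\rho)P)^2\big]
=\sum_QK_Q\,\mathbb E\big[(\operatorname{Tr}\rho\,(Q\otimes P_0))^2\big]
\ge w(P_0)\sum_QK_Q\,w(Q).
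$$

As $w'(P)=w(P_0)\,w'(R)$, it remains to show that $\sum_QK_Q\,w(Q)\ge w'(R)$. If $R=I$, both sides equal 1, because $\Phi^\dagger(I)=I$. Otherwise we apply Lemma 5.

- **Feedforward.** The sum is at least $K_I=s=w'(R)$.
- **Noise or a unitary on $j$.** The sum equals $\delta+(1-\gamma-\delta)w_j=w'(R)$.
- **Gate on $i,j$.** Say $w_i\ge w_j$, and put $x=\frac\alpha5w_i\in[0,1]$. The terms with $\operatorname{supp}Q=\{i\}$ contribute at least $x\ge x^{|R|}=w'(R)$. ∎

*Proof of Theorem 2.* Let $w$ denote the final weights. Lemma 4 and Proposition 3 give

$$
\operatorname{Var}L=\sum_{P\ne I}c_P^2\,\mathbb E\big[(\operatorname{Tr}\rho P)^2\big]\ge\sum_{P\ne I}c_P^2\prod_{j\in\operatorname{supp}P}w_j .
$$

Fix an output $j$ and follow a shortest path to it. Start just after the last feedforward operation on the path, or at the input if there is none. The weight there is at least $s$. Each two-qubit gate, together with the noise that follows it, turns the weight $u\le1$ on the path into at least

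$$
\delta+(1-\gamma-\delta)\frac\alpha5\,u\;\ge\;\lambda u .
$$

Hence $w_j\ge s\lambda^{f_j}$, which proves the first inequality in Eq. (3). The other two follow from $s,\lambda\le1$, $f_j\le f$ and $|P|\le k$. ∎
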